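# The Optimal Size of k-mer Containment Sketches, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard genomic sketches hash $k$-mers as unrelated items, although consecutive $k$-mers overlap almost entirely. Rouzé, Martayan, Marchet and Limasset proposed exploiting these overlaps to obtain lighter sketches. We determine how much overlaps can save in the worst case, up to constant factors.

Consider a sketch of DNA sequences of total length $N$, built with shared random hash functions. Given an uncompressed query of length $n$, it must estimate the number of shared $k$-mers within $\pm\Delta$ with probability $2/3$. For large $N$, $\log_2N\le k\le\sqrt N$, $3k\le n\le N$ and $\Delta\le n/2000$, we prove that the optimal size is

$$\Theta\Big(\frac Nk\min\{z^2,\ z+\log N,\ k\}\Big)\text{ bits},\qquad\text{where } z=\frac{\sqrt{nk}}{\Delta}.$$

For arbitrary sets the middle term is absent. Overlaps therefore save at most a constant factor below a budget of order $(\log N)/k$ bits per base. Above it they save up to a factor of order $\sqrt k$, which is reached when $k\ge\log^2N$.

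The construction rests on a new $k$-mer filter whose false positives are amortized over the query, and we prove that its size is also of optimal order for small false positive rates. When $n=N$ and the query is sketched too, we match the lower bound within a factor $O(\sqrt{\log N})$.

**Keywords and phrases** $k$-mer, sketching, containment, Jaccard, super-$k$-mer, filter, lower bound

## 1 Introduction

Searching a large sequence collection often reduces to counting the $k$-mers that a query shares with each document. Sketches such as MinHash [3] and FracMinHash [12] estimate this count from a small random sample. They apply to any kind of set, and their size grows quadratically with the required precision. For arbitrary sets this cost is unavoidable [11, 19].

Sets of $k$-mers are far from arbitrary. Rouzé et al. [24] pointed out that a sketch designed for them might do better. Their tool, SuperSampler, uses a fractional hitting set to select runs of overlapping $k$-mers, and stores each run compactly as a super-$k$-mer. A stored $k$-mer then costs only a few bits, but they also observed that this clustering lowers accuracy. This leaves a basic question open: at equal accuracy, how much smaller can a sketch be because its elements overlap?

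We answer this question for a sketch compared with an uncompressed query, the setting of containment screening [18]. Theorem 12 gives the optimal size up to constant factors, over the parameter range stated in the abstract. The upper bound holds for all sequences, including highly repetitive ones. The lower bound holds for all sketches, whether or not they sample $k$-mers.

The answer changes at about $(\log N)/k$ bits per base. Below this budget, independent sampling with $O(1)$ bits per sample is already optimal. Above it, the size grows linearly with the precision instead of quadratically. To our knowledge, this is the first worst-case guarantee for $k$-mer containment that is asymptotically better than the optimum for arbitrary sets.

Our sketch keeps a coarse description of every super-$k$-mer, whereas SuperSampler keeps an exact description of a few. The coarse description is a filter that errs only near the places where the query stops matching the document. An independent sample then estimates the number of these errors, so the other $k$-mers add no variance.

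## 2 Preliminaries

We work over $\Sigma=\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ and do not identify a $k$-mer with its reverse complement. We write $\log$ for $\log_2$, and all implied constants are absolute. Throughout, $N$ exceeds a suitable absolute constant and

$$\log N\le k\le\sqrt N. \tag{1}$$

In particular, we may assume $k\ge24$.

### Weight and sketches

► **Definition 1 (weight).** The weight $\|A\|$ of a set $A\subseteq\Sigma^k$ is the least total length of a collection of strings whose set of $k$-mers is $A$.

Thus $|A|\le\|A\|$. The weight is at most the length of the genome, read set or spectrum-preserving string set [22] that provides $A$.

An *encoding* maps each set $A$ of weight at most $N$ to a binary word. It may use fully random hash functions, which the decoder shares and which are not counted in the size. For each value of these functions, the words must form a prefix-free code. The *size* of the encoding is the maximum over $A$ of the expected length.

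► **Definition 2 (sketch).** An $(N,n,\Delta)$-sketch is an encoding with a decoder such that, for every fixed $A$ and $B$ with $\|A\|\le N$ and $\|B\|\le n$, the decoder receives $B$ and the encoding of $A$ and returns $|A\cap B|\pm\Delta$ with probability at least $2/3$.

This gives the containment index $|A\cap B|/|B|$ within $\Delta/|B|$. If $|A|$ is also stored, it gives the Jaccard index within $O(\Delta/|A\cup B|)$.

### Anchors and super-$k$-mers

An *anchor function* selects one position in each $k$-mer $u$. The *right arm* $r(u)$ is the suffix of $u$ starting there. The *left arm* $\ell(u)$ is the rest of $u$, read from right to left.

► **Definition 3 (super-$k$-mer).** A super-$k$-mer is a string $P$ of length at least $k$ whose $k$-mers all select the same position of $P$. We do not require maximality. This position splits $P$ into arms $L(P)$ and $R(P)$, each of length at most $k$.

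The $k$-mers of $P$ correspond exactly to the pairs made of a prefix of $L(P)$ and a prefix of $R(P)$ with total length $k$.

► **Lemma 4.** There is a random anchor function under which every fixed set $A$ is exactly the set of $k$-mers of a family of super-$k$-mers, whose number is $O(\|A\|/k)$ in expectation and at most $\|A\|$ always.

We call this family a *cover* of $A$. Random minimizers [25] suffice outside periodic regions, and we treat those regions following Kempa and Kociumaka [15]. Appendix B gives a full proof. All hash functions introduced below are independent of the anchor function and of each other.

## 3 Amortized Filters

A filter for arbitrary sets in a large universe needs about $\log(1/\varepsilon)$ bits per key to achieve false positive rate $\varepsilon$ [4]. Since $k$-mers are usually queried a whole sequence at a time, we ask for a guarantee over the whole query.

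► **Definition 5 (amortized filter).** An $\varepsilon$-filter is an encoding of $A$ with a decoder that accepts or rejects each $k$-mer. It always accepts the elements of $A$. For every fixed $B$, it accepts at most $\varepsilon\|B\|$ elements of $B\setminus A$ in expectation.

An ordinary filter satisfies this definition. An $\varepsilon$-filter may always accept some particular absent $k$-mer, but its guarantee holds for every query sequence, however close to the document.

► **Theorem 6.** There is a constant $\varepsilon_0>0$ such that, under (1) and for $0<\varepsilon\le\varepsilon_0$, the least size of an $\varepsilon$-filter is

$$\Theta\Big(\frac Nk\min\Big\{\log N+\frac1\varepsilon,\ k\Big\}\Big).$$

For fixed $\varepsilon$ and $k/\log N\to\infty$, this is $o(1)$ bits per base. We prove the upper bound here and the lower bound in Appendix E.

### Tries with few labels

We use blind search in a compacted trie [9, 2], together with one check bit every $g$ letters.

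► **Lemma 7.** Let $X_1,\dots,X_M$ be strings of length at most $k$, and let $1\le g\le k$ be an integer. There is a random structure of $O(M(\log(kM)+k/g))$ bits that maps every string $y$ to a set $J(y)\subseteq\{1,\dots,M\}$ as follows.

1. If $y$ is a prefix of some $X_j$, then $J(y)=\{j: y\text{ is a prefix of }X_j\}$.
2. Call $y$ *spurious* if it is a prefix of no $X_j$ but $J(y)\neq\emptyset$. Every fixed string has at most $2g$ spurious prefixes in expectation.

**Proof.** Consider the trie whose nodes are the prefixes of the $X_j$. Call a node explicit if it is the root, has several children, or equals some $X_j$. We store the tree of the $O(M)$ explicit nodes, their depths, the letters on the edges leaving them, and the node of each $X_j$. This determines the shape of the whole trie.

Let $\varphi$ assign an independent uniform bit to every string. We also store $\varphi(x)$ for each node $x$ whose depth is a positive multiple of $g$. There are at most $Mk/g$ such nodes.

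To evaluate $J(y)$, descend from the root by one step per letter of $y$. At a node with one child, move to that child regardless of the letter. At a node with several children, follow the letter. At each positive depth divisible by $g$, compare the stored bit with the value of $\varphi$ on the prefix of $y$ read so far. Return $\emptyset$ if a step is impossible or a comparison fails. Otherwise return the indices stored at or below the final node. Claim 1 is immediate.

Fix a string $Y$, and let $d$ be the length of its longest prefix in the trie. The path that $Y$ follows, ignoring comparisons, does not depend on $\varphi$. Each comparison beyond depth $d$ evaluates $\varphi$ on a new string outside the trie, so it succeeds independently with probability $1/2$. The prefix of length $d+i$ is therefore spurious with probability at most $2^{-\lfloor i/g\rfloor}$. The sum over $i\ge1$ is at most $2g$. ◀

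### The filter

Take a cover $P_1,\dots,P_M$ of $A$. Apply Lemma 7 to its left arms and to its right arms, obtaining maps $J_L$ and $J_R$. The filter accepts $u$ when

$$J_L(\ell(u))\cap J_R(r(u))\ne\emptyset .$$

Joining two tries around an anchor is a standard device in exact text indexing; see for instance [17]. Here the text is discarded.

► **Property 8.** For $1\le g\le k$, this filter has size $O(\frac Nk\log N+\frac Ng)$ and accepts all of $A$. For every fixed $B$, it accepts $O(g\|B\|/k)$ elements of $B\setminus A$ in expectation.

**Proof.** The size follows from Lemmas 4 and 7. A $k$-mer belongs to $A$ exactly when its two arms are prefixes of the respective arms of a single $P_j$. Hence all of $A$ is accepted, and every false positive has a spurious arm.

Condition on the anchor function and take a super-$k$-mer $P$ in the cover of $B$. The left arms of its $k$-mers are distinct prefixes of $L(P)$, and their right arms are distinct prefixes of $R(P)$. So $P$ contains at most $4g$ false positives in expectation. Lemma 4 bounds the number of such $P$. ◀

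For the upper bound of Theorem 6, take $g=\lfloor c\varepsilon k\rfloor$ with $c$ a small constant. If this is zero, then $1/\varepsilon=\Omega(k)$, and we store the strings themselves in $O(N)$ bits.

## 4 From Filters to Sketches

### 4.1 Related work

**Sketches of arbitrary sets.** Short fingerprints reduce the cost of a MinHash sample to a few bits [16], and linear sketches estimate intersections as inner products [1, 5]. The corresponding lower bounds [11, 19] use sets without overlap structure. The quadratic term of our main theorem is the rate of these generic methods and is not new.

**Sketches that use positions.** Besides SuperSampler [24], the closest work is that of Shomorony and Kamath [26]. They improve on MinHash for estimating a single overlap between two random reads. We allow arbitrary sequences that share any number of segments.

**Structures that use overlaps.** Several Bloom filter variants exploit neighbouring $k$-mers [20, 23, 8]. Their gains are mainly measured experimentally or analysed for queries unrelated to the indexed data. Locality-preserving perfect hashing [21] uses super-$k$-mers to go below a generic space bound, but it does not reject absent keys.

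### 4.2 Sketch construction

A filter overestimates $|A\cap B|$ by its number of false positives. We estimate that number from a FracMinHash sample, stored as the solution of a random linear system as in [6, 7].

► **Lemma 9.** Suppose that a filter accepts all of $A$, and at most $F$ elements of $B\setminus A$ in expectation. For $0<f\le1$, an additional $O(fN+1)$ expected bits, computed without knowing $B$, give an unbiased estimator of $|A\cap B|$ with variance at most $2F/f$.

**Proof.** Using shared hash functions, sample every $k$-mer independently with probability $f$, and give it an infinite sequence of uniform bits. Let $t$ be the number of sampled elements of $A$, and let $\psi(u)\in\mathbb F_2^{t+1}$ consist of the first $t+1$ bits given to $u$. Store a nonzero vector $v$ orthogonal to $\psi(u)$ for all sampled $u\in A$, chosen as a function of these $t$ vectors.

Say that $u$ is *flagged* if it is sampled and $\langle v,\psi(u)\rangle=1$. No element of $A$ is flagged. Given the filter and $v$, the other $k$-mers are flagged independently with probability $f/2$. Let $B'$ be the accepted part of $B$, and output

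$$|B'|-\frac2f\,\big|\{u\in B':u\text{ is flagged}\}\big| .$$

The conditional mean is $|B'|-|B'\setminus A|=|A\cap B|$. The conditional variance is at most $2|B'\setminus A|/f$. ◀

Property 8 and Lemma 9 with $f=1/g$ give the following.

► **Theorem 10.** Assume (1) and let $1\le g\le k$ be an integer. There is an encoding of $A$ of size $O(\frac Nk\log N+\frac Ng)$ that gives, for every fixed uncompressed query $B$, an unbiased estimator of $|A\cap B|$ with variance $O(g^2\|B\|/k)$.

Sampling alone at rate $1/g$ has worst-case variance of order $g|B|$. The filter improves this bound by a factor $k/g$ when $\|B\|=O(|B|)$.

### 4.3 Comparing two sketches

If $B$ is also sketched, its $k$-mers can no longer be passed through the filter. We use the check bits to partition both sets instead.

The *trace* of a string $y$ is the sequence of bits $\varphi(y[1..ig])$ for $1\le i\le\lfloor|y|/g\rfloor$. The *label* of a $k$-mer is the pair of traces of its arms. Shared $k$-mers have the same label in both sets, so a label present in only one set can be ignored. For each of its labels, a sketch stores a small linear summary of the corresponding $k$-mers. We show that the two sets nearly agree on their common labels, so these summaries introduce little noise.

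► **Theorem 11.** Assume (1) and let $1\le g\le k$ be an integer. There is an encoding of size $O(\frac Nk\log N+\frac Ng)$ such that, for fixed $A$ and $B$ of weight at most $N$, their two encodings give $|A|$, $|B|$ and an unbiased estimator of $|A\cap B|$ with variance $O(g^2\frac Nk\log N)$.

The proof is in Appendix C.

## 5 Results

### 5.1 The optimal size

► **Theorem 12 (main theorem).** Assume (1), $3k\le n\le N$ and $0<\Delta\le n/2000$. Put $z=\sqrt{nk}/\Delta$. The least size of an $(N,n,\Delta)$-sketch is

$$\Theta\Big(\frac Nk\min\{z^2,\ z+\log N,\ k\}\Big).$$

The lower bound holds even when $A$ and $B$ are the $k$-mer sets of single strings of lengths at most $N$ and $n$.

**Proof of the upper bound.** By Chebyshev's inequality, an unbiased estimator with variance at most $\Delta^2/3$ suffices.

Storing the strings takes $O(N)$ bits, which gives the third term. It also gives the first term when $6z^2>k$. Otherwise, apply Lemma 9 to the filter that accepts everything, with $F=n$ and $f=6z^2/k$. The size is $O(Nz^2/k)$, since $Nz^2/k=Nn/\Delta^2\ge1$.

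Let $c$ be a small constant. For $1\le z\le ck$, Theorem 10 with $g=\lfloor ck/z\rfloor$ gives the second term. Outside this range, one of the other two terms is $O(z)$. ◀

The lower bound is proved in Appendix D. The term $z$ is the cost of locating the points where matches end. The term $\log N$ is the cost of recording how repeated segments are connected.

► **Corollary 13.** Under the assumptions of Theorem 12 with $n=N$, suppose that both sets must be sketched. Then size $O(\frac Nk\min\{z^2,\ z\sqrt{\log N},\ k\})$ suffices, and this is optimal within a factor $O(\sqrt{\log N})$.

**Proof.** Exact storage gives the third term. It also covers the cases in which the values of $g$ below are zero.

For the first term, apply Lemma 15 to the indicator vectors of $A$ and $B$, with $g=\lfloor k/(9z^2)\rfloor$ and $p$ the least power of two that is at least $N/g$. The variance is at most $3gN\le\Delta^2/3$. The second term matters only when $z\ge\sqrt{\log N}$, and then Theorem 11 applies with $g=\lfloor ck/(z\sqrt{\log N})\rfloor$.

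The lower bound of Theorem 12 still holds, because a decoder that holds $B$ can sketch it. ◀

### 5.2 What overlaps save

Arbitrary sets of sizes $N$ and $n$ require $\Theta(\frac Nk\min\{z^2,k\})$ bits (see Appendix D.2). The table gives both optimal sizes divided by $N$, up to constant factors.

| Precision | $k$-mer sets | Arbitrary sets |
|---|---|---|
| $z\le\sqrt{\log N}$ | $z^2/k$ | $z^2/k$ |
| $\sqrt{\log N}\le z\le\log N$ | $(\log N)/k$ | $\min\{z^2/k,1\}$ |
| $\log N\le z\le k$ | $z/k$ | $\min\{z^2/k,1\}$ |
| $z\ge k$ | $1$ | $1$ |

The saving is largest at $\Delta=\sqrt n$. There, for large $n$ and $k\ge\log^2N$, arbitrary sets need $\Theta(N)$ bits, while $k$-mer sets need $\Theta(N/\sqrt k)$.

Sampling whole runs moves the variance in the opposite direction. Suppose that small minimizers [24] of length $m$ select a fraction $f\le1/2$ of the $k$-mers, and put $w=k-m+1$. In a sequence with distinct $m$-mers, two selection indicators at distance $d\le w$ have covariance $(1-f)^{1+d/w}-(1-f)^2$, and more distant ones are independent. On a shared stretch of $s\ge w$ such $k$-mers, the rescaled count thus has variance $\Theta(ws/f)$, against $\Theta(s/f)$ for independent sampling. In exchange, SuperSampler can output the $k$-mers it stores, which our sketches cannot.

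## 6 Conclusion

In the range of Theorem 12, overlaps improve the order of the worst-case size of a containment sketch only once it can afford about $\log N$ bits per super-$k$-mer. From that point on, filtering followed by sampling is optimal. When $k=O(\log N)$, no method gains more than a constant factor, so the asymptotic benefit belongs to long $k$-mers.

Our constructions run in polynomial time given the input strings and hash functions. We have not optimized their constants or evaluated them experimentally. The main remaining question is whether the factor $\sqrt{\log N}$ in Corollary 13 can be removed.

## A Useful lemmas

Put $\tau=\lfloor k/12\rfloor$, and call a string *periodic* if it has a period at most $\tau$.

► **Lemma 14.** If two periodic substrings overlap in at least $2\tau$ positions, their union is periodic.

**Proof.** By the theorem of Fine and Wilf [10], a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. Apply this to the overlap. It contains a full period of each substring, so both substrings, and hence their union, have period $\gcd(p,p')$. ◀

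The next lemma describes a subsampled CountSketch [5]. Let $g\ge1$. Give each $k$-mer $u$ an independent value $\xi_u$, equal to $1$ or $-1$ with probability $1/(2g)$ each and to $0$ otherwise. Also give it an independent random bit sequence. For a power of two $p$, the first $\log p$ of these bits assign $u$ to one of $p$ counters.

For a vector $x$ indexed by $k$-mers, let $C_px$ list, for each counter, the sum of $\xi_ux_u$ over its $k$-mers. Adding counters turns $C_px$ into $C_{p'}x$ for any smaller power of two $p'$. In signed unary notation, $C_p\mathbf 1_X$ takes $O(p+|X|/g)$ expected bits.

► **Lemma 15.** The variable $g\langle C_px,C_py\rangle$ has mean $\langle x,y\rangle$ and variance at most $g\sum_ux_u^2y_u^2+2\|x\|_2^2\|y\|_2^2/p$.

**Proof.** The variable equals

$$\sum_ug\xi_u^2x_uy_u+\sum_{u<v}g\xi_u\xi_v\,\mathbf 1[u,v\text{ share a counter}]\,(x_uy_v+x_vy_u).$$

By sign symmetry, the terms are pairwise uncorrelated and those of the second sum have mean zero. A term of the first sum has mean $x_uy_u$ and variance at most $gx_u^2y_u^2$. A term of the second has variance $(x_uy_v+x_vy_u)^2/p\le2(x_u^2y_v^2+x_v^2y_u^2)/p$. ◀

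Call a random vector $q=(\nu_s\beta_s)_{1\le s\le t}$ *$V$-spread*, for $V>0$, if:

- each $\beta_s$ is a uniform sign independent of $(\nu_1,\dots,\nu_s,\beta_1,\dots,\beta_{s-1})$;
- $\sum_s\nu_s^2\le V$ always;
- $\mathbb E\,\nu_s^2\ge V/(2t)$ for every $s$.

► **Lemma 16.** Let $\alpha$ be uniform in $\{\pm1\}^t$, let $Y$ be independent of $(\alpha,Z)$, and let $q=q(Y)$ be $V$-spread. Suppose that some function $G$ satisfies $|G(Z,Y)-\langle q,\alpha\rangle|<\sqrt V/8$ with probability at least $1-2^{-17}$. Then the mutual information $I(\alpha;Z)$ is at least $t/6$.

**Proof.** Fix $v\in\{-1,0,1\}^t$ with at least $t/8$ nonzero entries, and put $X=\langle q,v\rangle$. This is a sum of martingale differences, so $\mathbb EX^2\ge V/16$. Applying $\cosh x\le e^{x^2/2}$ one coordinate at a time gives

$$\mathbb E\exp\Big(\theta X-\frac{\theta^2}2\sum_s\nu_s^2v_s^2\Big)\le1\qquad\text{for all real }\theta.$$

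Hence $\mathbb P(|X|\ge x)\le2e^{-x^2/(2V)}$, and integration gives $\mathbb EX^4\le16V^2$. By the Paley–Zygmund inequality,

$$\mathbb P\big(|X|\ge\sqrt V/8\big)\ge\frac9{16}\cdot\frac{(V/16)^2}{16V^2}\ge2^{-13}. \tag{2}$$

Given $Z$, define $e(\alpha')=\mathbb P_Y(|G(Z,Y)-\langle q,\alpha'\rangle|\ge\sqrt V/8)$, and let $\hat\alpha$ minimize $e$ over $\{\pm1\}^t$. Suppose that $\hat\alpha$ and $\alpha$ differ in at least $t/8$ coordinates. Then (2) with $v=(\alpha-\hat\alpha)/2$ gives $e(\alpha)+e(\hat\alpha)\ge2^{-13}$, so $e(\alpha)\ge2^{-14}$. Since $\mathbb E\,e(\alpha)\le2^{-17}$, this has probability at most $1/8$.

Thus $\hat\alpha$ has at most $t/4$ wrong coordinates in expectation. Fano's inequality for each coordinate and the concavity of the binary entropy $H_2$ give $H(\alpha\mid Z)\le tH_2(1/4)<5t/6$. ◀

## B Proof of Lemma 4

Put $m=4\tau$. Call an $m$-mer a *boundary* if it is not periodic but its prefix or suffix of length $m-1$ is periodic. Order the $m$-mers with the boundaries first, uniformly at random within each of the two classes. The anchor of a $k$-mer is the start of the leftmost occurrence of its smallest $m$-mer.

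It suffices to cover one string of length $L\ge k$ by $O(L/\tau)$ super-$k$-mers in expectation. Our cover uses each $k$-mer position at most once, so it never has more than $L$ members.

**Boundaries are sparse.** Suppose that two boundaries with periodic prefixes start at positions $i<j\le i+\tau$. These prefixes overlap in at least $2\tau$ positions. By Lemma 14 their union is periodic, yet it contains the $m$-mer at $i$, a contradiction. The same argument applies to suffixes. So there are $O(L/\tau)$ boundary occurrences.

**Periodic $k$-mers.** Consider a maximal run of consecutive periodic $k$-mers. Unless it starts the string, the $m$-mer starting one position earlier is a boundary, by Lemma 14. So there are $O(L/\tau)$ runs.

Again by Lemma 14, the string spelled by a run has a period $p\le\tau$. Within the run each $k$-mer determines the next, so we can discard everything from the first repeated $k$-mer onwards. All $k$-mers of the run contain the same $m$-mers. The anchor therefore moves only after a $k$-mer that begins with the smallest one. Since $m\ge p$, at most one retained $k$-mer does so. Two super-$k$-mers thus cover the run.

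**Other $k$-mers.** It remains to count anchor moves between two consecutive nonperiodic $k$-mers. Consider the $(k+1)$-mer that they span. If it contains a boundary, the anchor can move only when a boundary occurrence enters or leaves. This happens $O(L/\tau)$ times.

Otherwise none of its $m$-mers is periodic. Indeed, they cannot all be periodic, by Lemma 14, and a nonperiodic $m$-mer next to a periodic one is a boundary. Any $\tau+1$ consecutive $m$-mers in it are then distinct, since two equal ones would have a period at most $\tau$. The anchor moves only if the smallest $m$-mer equals the first or the last, which has probability at most $2/\tau$.

Cutting at the ends of the runs and at all these moves gives the cover. ◀

## C Proof of Theorem 11

Let $A_\lambda$ be the set of $k$-mers of $A$ with label $\lambda$. The encoding consists of the filter of Section 3 and, for each label present, the counters $C_p\mathbf 1_{A_\lambda}$. Here $p\ge1$ is the least power of two that is at least $|A_\lambda|/g$.

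The $k$-mers of $A$ correspond bijectively to the pairs of a left node and a right node whose depths sum to $k$ and whose subtrees contain a common index $j$. Their labels can be read from the check bits. The filter therefore determines the labels present and every $|A_\lambda|$. A super-$k$-mer has $O(k/g)$ labels, so the counters take $O(N/g)$ expected bits in total.

### C.1 The estimator

Condition on the anchor function and on $\varphi$. Take a label $\lambda$ present in both sets. Let $a\le b$ be the sizes of $A_\lambda$ and $B_\lambda$ in increasing order, and put $d_\lambda=|A_\lambda\triangle B_\lambda|$. Reduce both arrays to the smaller length $p$, which is at least $a/g$.

- If $b\ge2a$, estimate $|A_\lambda\cap B_\lambda|$ by Lemma 15 applied to the two indicator vectors. The variance is at most $ga+2gb\le5gd_\lambda$.
- If $b<2a$, estimate $d_\lambda$ by Lemma 15 with $x=y=\mathbf 1_{A_\lambda}-\mathbf 1_{B_\lambda}$. Since $d_\lambda\le3gp$, the variance is at most $7gd_\lambda$. Then use $|A_\lambda\cap B_\lambda|=(a+b-d_\lambda)/2$.

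Different labels give independent estimators. Their sum is unbiased and has variance at most $7g\sum_\lambda d_\lambda$, where the sum runs over common labels.

Now condition only on the anchor function, and let $M\le2N$ be the total number of super-$k$-mers in the two covers. By Lemma 4, it suffices to prove

$$\mathbb E_\varphi\sum_\lambda d_\lambda\le8gM(1+4\ln M). \tag{3}$$

The argument is a randomized form of the halving argument used for irreducible common prefixes [14].

### C.2 Reduction to atypical pairs

Let $P$ be one of the $M$ super-$k$-mers, and let $0\le i\le\lfloor|L(P)|/g\rfloor$. The *class* of $(P,i)$ consists of the super-$k$-mers whose left arm has length at least $ig$ and has the same first $i$ trace bits as $L(P)$. Call $(P,i)$ *left-typical* if $|L(P)|\ge(i+1)g$ and more than half of the class have left arms beginning with $L(P)[1..(i+1)g]$. Define right-typical pairs in the same way.

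Let $\lambda$ be a common label whose traces have lengths $i$ and $j$. A super-$k$-mer contains at most $g$ $k$-mers with this label. Among those that contain at least one, call $P$ typical for $\lambda$ if $(P,i)$ is left-typical and $(P,j)$ is right-typical. A strict majority prefix is unique, so all typical $P$ contribute the same set of $k$-mers with label $\lambda$.

If every contributing $P$ is typical, then $A_\lambda=B_\lambda$. If $e\ge1$ of them are not, then $d_\lambda\le g(e+1)\le2ge$. On each side, a pair $(P,i)$ corresponds to at most two labels. Hence $\sum_\lambda d_\lambda$ is at most $4g$ times the number of atypical pairs, counted over both sides.

### C.3 Counting atypical pairs

Fix $P$ and one side, say the left, and put $i^*=\lfloor|L(P)|/g\rfloor$. Let $t_i$ count the super-$k$-mers whose left arm begins with $L(P)[1..ig]$. Thus $M=t_0\ge\dots\ge t_{i^*}\ge1$.

Fix $i<i^*$. A super-$k$-mer counted by $t_s$ but not by $t_{s+1}$, with $s\le i$, lies in the class of $(P,i)$ with probability at most $2^{s-i}$. So the expected number of class members not counted by $t_{i+1}$ is at most

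$$e_i=\sum_{s=0}^i(t_s-t_{s+1})2^{s-i}.$$

The pair is atypical only if there are at least $t_{i+1}$ such members. Put $\Phi_i=t_{i+1}+e_i$. By Markov's inequality, this event has probability at most $\min\{1,e_i/t_{i+1}\}\le2e_i/\Phi_i$.

We have $\Phi_0=M$ and $\Phi_{i+1}=\Phi_i-e_i/2$. Use this recurrence to define $\Phi_{i^*}$, which is at least $1$. Then

$$\sum_{i<i^*}\frac{2e_i}{\Phi_i}=4\sum_{i<i^*}\Big(1-\frac{\Phi_{i+1}}{\Phi_i}\Big)\le4\sum_{i<i^*}\ln\frac{\Phi_i}{\Phi_{i+1}}\le4\ln M.$$

The index $i^*$ adds one atypical pair. Summing over $P$ and both sides proves (3). ◀

## D Proof of the lower bound in Theorem 12

Suppose that a sketch of size $S$ exists. Taking the median of a constant number of independent copies lowers its failure probability to $2^{-17}$. Let $Z_0$ consist of these copies and their hash functions. The entropy of a prefix-free code is at most its expected length. So, for any random $A$ independent of the hash functions,

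$$I(A;Z_0)=O(S). \tag{4}$$

Put $M=\lfloor N/(3k)\rfloor\ge N/(6k)$ and $Q=\lfloor n/(3k)\rfloor\ge n/(6k)$. We give three random instances in which $A$ uses at most $M$ strings and $B$ uses at most $Q$. In each of them, $A$ determines a uniform sign vector $\alpha$, and

$$|A\cap B|=\text{constant}+\frac\eta2\langle q,\alpha\rangle$$

for a $V$-spread vector $q$. The decoder then estimates $\langle q,\alpha\rangle$ within $2\Delta/\eta$. Lemma 16 applies as soon as

$$\eta\sqrt V>16\Delta. \tag{5}$$

### D.1 The strings

Let $1\le D\le k/4$ be an integer, and put $h=\lfloor k/(4D)\rfloor\ge k/(8D)$. A *name* is a word of length $\lfloor2k/3\rfloor$ over $\{\mathtt A,\mathtt C,\mathtt G\}$. By (1), there are at least $2^k/3\ge M$ names. We write the signs $\pm1$ with the letters $\mathtt A$ and $\mathtt C$.

For a name $a$ and $x,y\in\{\pm1\}^D$, let $W(a,x,y)$ be the string of length $k+Dh-1$ with:

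- $x_i$ at position $ih$ and $y_i$ at position $k+(i-1)h$, for $1\le i\le D$;
- the letter $\mathtt T$ at position $Dh+1$, followed by $a$;
- the letter $\mathtt G$ everywhere else.

These fields are disjoint because $k\ge24$.

A $k$-mer starting at a position in $((i-1)h,\,ih]$ contains the unique $\mathtt T$, the name, and exactly the signs $x_i,\dots,x_D,y_1,\dots,y_i$. These $h$ $k$-mers form the *block* $E(a,i,x_{\ge i},y_{\le i})$. The offset of $\mathtt T$ reveals where a $k$-mer starts. So each block has exactly $h$ elements, and blocks with different parameters are disjoint. The $k$-mer set of $W(a,x,y)$ is the union of its $D$ blocks.

Each string of $A$ below is some $W$. Each string of $B$ is either some $W$ or the substring that spells one block.

To obtain single strings, join those of $A$ with the separator $\mathtt T^k$ and those of $B$ with $\mathtt G^k$. The lengths remain at most $N$ and $n$. Every new $k$-mer of $A$ has at least two letters $\mathtt T$, whereas every $k$-mer of $B$ has at most one. A new $k$-mer of $B$ lies in no block: it has no $\mathtt T$ at a valid offset, or it has a $\mathtt G$ where a sign is required. So joining does not change the intersection.

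### D.2 The bound $\Omega(M\min\{z^2,1\})$

Take $D=1$ and $b=\lceil(500/z)^2\rceil$. The assumption $\Delta\le n/2000$ gives $b\le Q$. Form $t=\lfloor M/b\rfloor$ disjoint groups of $b$ names. The strings of $A$ are $W(a,1,\alpha_j)$ for each group $j$ and each name $a$ in it.

For $B$, choose $V=\lfloor Q/b\rfloor$ distinct groups uniformly, and use independent uniform signs $\beta_j$ in place of $\alpha_j$. Let $\nu_j$ indicate the chosen groups. Then

$$|A\cap B|=hb\sum_j\nu_j\,\frac{1+\alpha_j\beta_j}2 .$$

The vector $q=(\nu_j\beta_j)$ is $V$-spread, and $\eta=hb$. Condition (5) holds because

$$\eta\sqrt V\ge h\sqrt{bQ/2}\ge\sqrt{nkb}/28>16\Delta .$$

Lemma 16 and (4) give $S=\Omega(t)=\Omega(M\min\{z^2,1\})$.

For arbitrary sets, replace each string by a single element, so that $h=1$, $M=N$ and $Q=n$. With $b=\lceil600\Delta^2/n\rceil$, the same argument gives the generic bound $\Omega(\min\{Nn/\Delta^2,N\})$ quoted in Section 5.2. Lemma 9 matches it when $\Delta^2\ge6n$. For smaller $\Delta$, the values quoted there refer to a universe of size $O(N)$, where a bit vector suffices; a larger universe can only cost more.

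### D.3 The bound $\Omega(M\min\{z,k\})$ for $z\ge500$

This step uses the chain rule in the manner of augmented indexing [13]. Take $D=\lfloor\min\{z/500,\,k/4\}\rfloor$. The strings of $A$ are $W(a_j,\mathbf 1,y^j)$ for $1\le j\le M$, with distinct names and independent uniform vectors $y^j$.

Fix a level $i$. Put $\alpha^{(i)}=(y^j_i)_j$ and $Z=(Z_0,\alpha^{(1)},\dots,\alpha^{(i-1)})$. Choose $Q$ distinct indices uniformly, with indicators $\nu_j$, and choose independent uniform signs $\beta_j$. Let $B$ be the union of the blocks

$$E\big(a_j,\ i,\ \mathbf 1,\ (y^j_1,\dots,y^j_{i-1},\beta_j)\big)$$

over the chosen $j$. This query can be built from $Z$, $\nu$ and $\beta$. Its block for index $j$ lies in $A$ if $\beta_j=y^j_i$, and is disjoint from $A$ otherwise. So $\eta=h$ and $V=Q$, and

$$\eta\sqrt V\ge\sqrt{nk}/(20D)\ge25\Delta .$$

Lemma 16 gives $I(\alpha^{(i)};Z)\ge M/6$. The levels are independent, so this quantity equals $I(\alpha^{(i)};Z_0\mid\alpha^{(1)},\dots,\alpha^{(i-1)})$. Summing over $i$ gives $I(A;Z_0)\ge DM/6$, and (4) proves the bound.

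### D.4 The bound $\Omega(M\min\{z^2,\log N\})$ for $z\ge500$

Here the strings encode paths in butterfly networks. Take $D=\lfloor\min\{(z/500)^2,\,(\log N)/4\}\rfloor$. By (1), $D\le k/4$ and $2^D\le M$. Fix $\lfloor M/2^D\rfloor$ names. A *row* is a pair made of one of these names and a vector in $\{\pm1\}^D$. The number $M'$ of rows lies between $M/2$ and $M$.

A *switch* of stage $i\in\{1,\dots,D\}$ is a pair of rows that differ only in coordinate $i$. There are $t=DM'/2$ switches, which we order by stage. A *setting* gives each switch a sign. Given a setting, a walk starts at a row $(a,x)$. At stage $i$, it multiplies coordinate $i$ by the sign of the switch of that stage that contains its current row. If it ends at $(a,y)$, we associate with it the string $W(a,x,y)$. Note that every stage permutes the rows.

The walk enters stage $i$ at the row $(a,\,y_{<i}\,x_{\ge i})$. So its $i$-th block encodes exactly three things: the stage, the incoming row, and the sign $x_iy_i$ applied there.

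Let $A$ consist of the strings of all $M'$ walks under a uniform setting $\alpha$. Every row is occupied at every stage. A block therefore lies in $A$ if its sign equals the value of $\alpha$ at its switch, and is disjoint from $A$ otherwise.

For $B$, choose an independent uniform setting $\beta$ and a uniform set of $Q'=\min\{Q,M'\}\ge Q/2$ starting rows. Let $\nu_s\in\{0,1,2\}$ count the query walks through switch $s$. These walks occupy distinct rows at every stage, so their blocks are distinct and

$$|A\cap B|=h\sum_s\nu_s\frac{1+\alpha_s\beta_s}2=\frac{hQ'D}2+\frac h2\langle q,\alpha\rangle .$$

We check that $q$ is $V$-spread for $V=2Q'D$.

- The number $\nu_s$ depends only on the starting rows and on the signs of earlier stages.
- We have $\sum_s\nu_s^2\le2\sum_s\nu_s=V$.
- Given $\beta$, the rows occupied at any stage form a uniform $Q'$-subset. Hence $\mathbb E\,\nu_s^2\ge\mathbb E\,\nu_s=2Q'/M'=V/(2t)$.

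Finally, $\eta\sqrt V\ge h\sqrt{QD}\ge\sqrt{nk}/(20\sqrt D)\ge25\Delta$. Lemma 16 and (4) give $S=\Omega(t)=\Omega(MD)$.

### D.5 Combining the bounds

For $z<500$, the bound of D.2 is $\Omega(Mz^2)$, which suffices. For $z\ge500$, combine D.3 and D.4 with

$$\min\{z^2,\ z+\log N,\ k\}\le\min\{z,k\}+\min\{z^2,\log N\}.$$

This proves Theorem 12. ◀

## E Proof of the lower bound in Theorem 6

Suppose that an $\varepsilon$-filter has size $S$. Let $z\ge1$ satisfy $6\varepsilon z^2\le k$. Put $n=N$ and $\Delta=\sqrt{Nk}/z$, which is at most $N/2000$ for large $N$. Lemma 9 with $F=\varepsilon N$ and $f=6\varepsilon z^2/k$ gives variance at most $\Delta^2/3$, and hence an $(N,N,\Delta)$-sketch. By Theorem 12, there are constants $c_1,C_1>0$ such that

$$S\ge\frac Nk\Big(c_1\min\{z^2,\ z+\log N,\ k\}-C_1\varepsilon z^2\Big)-O(1).$$

Set $\varepsilon_0=\min\{1/6,\ c_1/(2C_1)\}$. For $\varepsilon\le\varepsilon_0$, both $z=\sqrt{\log N}$ and $z=\min\{\varepsilon_0/\varepsilon,\,k\}$ are admissible. The first gives $S=\Omega(\frac Nk\log N)$. The second gives $S=\Omega(\frac Nk\min\{1/\varepsilon,k\})$. Together they prove the theorem. ◀
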